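\documentclass[notitlepage]{article}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\h}{\tfrac{1}{2}}
\newcommand{\xs}{x^*}
\newcommand{\rp}{r^{\B}}
\newcommand{\gp}{g^{(\Psi)}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\begin{document}

\title{A Direct Induction for Adaptive Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of McMahan's general regret bounds for adaptive
Follow-The-Regularized-Leader (FTRL) and FTRL-Proximal, with the same
hypotheses and constants. The regret bound serves as its own induction
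hypothesis, applied with the current point as the comparator. The inductive
step takes three lines and covers both theorems. It needs no regret
decomposition, stability lemma, auxiliary minimizer, or convex conjugate.
Bounds for composite objectives and Mirror Descent follow by substitution. We
also shorten the proof that Mirror Descent is an FTRL-Proximal algorithm, by
showing that the two objectives differ by a constant.
\end{abstract}

\section{Introduction}

In online convex optimization a learner commits to a point $x_t \in \R^n$ on
round $t = 1, 2, \dots$, is shown a convex function $f_t$, and pays
$f_t(x_t)$. Its performance against a comparator $\xs$ is measured by
\[
\Regret_T(\xs) \equiv \sum_{t=1}^T f_t(x_t) - \sum_{t=1}^T f_t(\xs).
\]
Write $f_{1:t}$ for $\sum_{s=1}^t f_s$, and likewise for other sequences, with
empty sums equal to zero. The adaptive Follow-The-Regularized-Leader (FTRL)
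algorithm plays
\begin{equation}\label{eq:update}
x_{t+1} \in \argmin_x\ h_{0:t}(x), \qquad
h_{0:t} \equiv f_{1:t} + r_{0:t}, \qquad t = 0, 1, 2, \dots,
\end{equation}
where the regularizer $r_t$ may depend on $f_1, \dots, f_t$.

The survey of \citet{mcmahan14} is built around two regret bounds for this
update, its Theorems~1 and~2. They yield the standard guarantees for Dual
Averaging \citep{nesterov09}, for AdaGrad-style methods
\citep{mcmahan10,duchi11}, and for strongly convex losses. The usual proofs
first rewrite regret as a sum of terms that compare $x_t$ with $x_{t+1}$, and
then estimate those terms.

We instead induct on the bound itself. Suppose it holds after round $t-1$
against every comparator. Round $t$ adds no regret against the particular
comparator $x_t$, while the bound grows by at least $\h\norm{g_t}_\star^2$,
where $g_t \in \partial f_t(x_t)$. So at $x_t$ the new bound holds with that
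much to spare. As a function of the comparator, the amount to spare is
strongly convex and has slope $g_t$ at $x_t$. Such a function can fall by at
most $\h\norm{g_t}_\star^2$, so the bound again holds against every
comparator.

\paragraph{Outline}
Section~\ref{sec:bounds} states the two theorems, and
Section~\ref{sec:analysis} proves them and compares the proof with earlier
ones. Sections~\ref{sec:composite} and~\ref{sec:md} treat composite objectives
and Mirror Descent. None of our proofs relies on a cited result.

\paragraph{Summary of Contributions}
Our main contribution is one short proof of Theorems~1 and~2 of
\citet{mcmahan14} at full strength: losses need not be linear, losses and
regularizers may be non-smooth and extended-valued, and the norms are
arbitrary and vary with time. We also give a short proof of that paper's
equivalence between Mirror Descent and FTRL-Proximal (its Theorem~11), again
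at full strength. Finally, the same induction gives its composite bounds
(Theorems~10 and~12) under the strong convexity that their original proofs
use. The hypothesis printed for those two bounds is weaker, and
Appendix~\ref{sec:example} shows that it does not suffice.

\section{The General Regret Bounds for FTRL}\label{sec:bounds}

\paragraph{Notation and Definitions}
We keep the conventions of \citet{mcmahan14}. Functions map $\R^n$ to
$\R \cup \{\infty\}$, convex functions are finite somewhere, and the minima
that define an algorithm are assumed to be attained. We write
$g \in \partial\psi(y)$ if $\psi(y)$ is finite and
$\psi(x) \ge \psi(y) + g\cdot(x-y)$ for all $x$. We call $\psi$
\emph{1-strongly convex} w.r.t.\ a norm $\norm{\cdot}$ if
\begin{equation}\label{eq:sc}
\psi(x) \ge \psi(y) + g\cdot(x-y) + \h\norm{x-y}^2
\qquad \text{for all $x$, $y$ and all $g \in \partial\psi(y)$.}
\end{equation}
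Adding an affine function to $\psi$ preserves this property. The dual norm is
$\norm{g}_\star \equiv \sup_{\norm{z}\le 1} g\cdot z$. Since
$-g\cdot z \le \norm{g}_\star\norm{z} \le \h\norm{g}_\star^2 + \h\norm{z}^2$,
we have
\begin{equation}\label{eq:young}
g\cdot z + \h\norm{z}^2 \ge -\h\norm{g}_\star^2 .
\end{equation}

\begin{setting}\label{setting}
The $f_t$ and $r_t$ are convex, $r_t \ge 0$, and each $h_{0:t}$ is finite
somewhere. The points $x_t$ follow \eqr{update}. Each $\partial f_t(x_t)$ is
non-empty, and $g_t$ is any of its elements.
\end{setting}

\begin{theorem}\label{thm:general}\emph{\textbf{General FTRL Bound}}
In Setting~\ref{setting}, let $h_{0:t} + f_{t+1}$ be 1-strongly convex w.r.t.\
a norm $\norm{\cdot}_{(t)}$ for each $t \ge 0$. Then for all $T \ge 1$ and
$\xs \in \R^n$,
\[
\Regret_T(\xs) \le r_{0:T-1}(\xs)
  + \frac12\sum_{t=1}^T \norm{g_t}_{(t-1),\star}^2 .
\]
\end{theorem}

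\begin{theorem}\label{thm:proximal}\emph{\textbf{FTRL-Proximal Bound}}
In Setting~\ref{setting}, let $h_{0:t}$ be 1-strongly convex w.r.t.\ a norm
$\norm{\cdot}_{(t)}$ and let $x_t$ minimize $r_t$, for each $t \ge 1$. Then for
all $T \ge 1$ and $\xs \in \R^n$,
\[
\Regret_T(\xs) \le r_{0:T}(\xs)
  + \frac12\sum_{t=1}^T \norm{g_t}_{(t),\star}^2 .
\]
\end{theorem}

\section{Analysis by Direct Induction}\label{sec:analysis}

\subsection{The Inductive Lemma}

The two theorems differ in whether the bound picks up $r_{t-1}$ or $r_t$ on
round $t$. We call this increment $p_t$ and run the induction once.

\begin{lemma}[Slack Lemma]\label{lem:slack}
Take any points $x_t$, vectors $g_t$, and functions $f_t$ and $p_t$, with
$p_0 \ge 0$. Suppose that for each $t \ge 1$ we have $p_t(x_t) \ge 0$, and that
$f_{1:t} + p_{0:t}$ is 1-strongly convex w.r.t.\ a norm $\norm{\cdot}_t$ and
has subgradient $g_t$ at $x_t$. Then for all $T$ and $\xs$,
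\[
\Regret_T(\xs) \le p_{0:T}(\xs) + \frac12\sum_{t=1}^T \norm{g_t}_{t,\star}^2 .
\]
\end{lemma}

\begin{proof}
The subgradient hypothesis makes each $f_t(x_t)$ finite. We must show that the
slack in the bound,
\[
S_t(x) \equiv p_{0:t}(x)
  + \sum_{s=1}^t \Big( f_s(x) - f_s(x_s) + \h\norm{g_s}_{s,\star}^2 \Big),
\]
is non-negative. This holds for $S_0 = p_0$. Suppose $S_{t-1} \ge 0$. As $S_t$
equals $f_{1:t} + p_{0:t}$ plus a constant, every $x$ satisfies
\begin{align*}
S_t(x)
 &\ge S_t(x_t) + g_t\cdot(x - x_t) + \h\norm{x - x_t}_t^2
    && \text{by \eqr{sc}} \\
 &\ge S_t(x_t) - \h\norm{g_t}_{t,\star}^2
    && \text{by \eqr{young}} \\
 &= S_{t-1}(x_t) + p_t(x_t) \ \ge\ 0. && \qedhere
\end{align*}
\end{proof}

\subsection{Proof of the Regret Bounds}

Suppose $x_t$ minimizes a function $\phi$ that is finite somewhere. Adding
$\phi(x) \ge \phi(x_t)$ to the inequality
$f_t(x) \ge f_t(x_t) + g_t\cdot(x - x_t)$ shows that
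\begin{equation}\label{eq:add}
g_t \in \partial(\phi + f_t)(x_t).
\end{equation}

For Theorem~\ref{thm:general}, take $p_0 = 0$ and $p_t = r_{t-1}$. Then
$f_{1:t} + p_{0:t} = h_{0:t-1} + f_t$, and $x_t$ minimizes $h_{0:t-1}$. So
Lemma~\ref{lem:slack} applies with $\norm{\cdot}_t = \norm{\cdot}_{(t-1)}$.

For Theorem~\ref{thm:proximal}, take $p_t = r_t$. Then
$f_{1:t} + p_{0:t} = (h_{0:t-1} + r_t) + f_t$, and $x_t$ minimizes both
$h_{0:t-1}$ and $r_t$. So Lemma~\ref{lem:slack} applies with
$\norm{\cdot}_t = \norm{\cdot}_{(t)}$. \qed

\subsection{Comparison to Earlier Analyses}

\citet{mcmahan14} bounds regret by a sum of stability terms using the Strong
FTRL Lemma (Lemma~5). He controls each term with a perturbation result
(Lemma~7), which rests on the duality between strong convexity and strong
smoothness (Lemmas~9, 15 and~16). \citet{joulani17} avoid duality. They
decompose regret around that of a learner who looks one step ahead, and bound
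the latter using Bregman divergences defined by directional derivatives.

The simplest earlier proof we know at this generality, and the closest to
ours, is that of \citet[Chapter~7]{orabona19}. It has four parts:
\begin{enumerate}\itemsep 0pt
\item an identity expressing regret through the values of consecutive
  objectives at consecutive iterates;
\item a bound on how far a strongly convex function lies above its minimum;
\item a per-round lemma that applies this bound at the auxiliary minimizer of
  $h_{0:t-1} + f_t$, and a second such lemma for proximal regularizers;
\item the observation that the last regularizer can be changed after the fact,
  which turns $r_{0:T}$ into $r_{0:T-1}$.
\end{enumerate}
The first two lines of our display prove the standard inequality behind
part~2. Parts~1, 3 and~4 are replaced by its third line and \eqr{add}.
Unrolling the induction would recover a telescoping sum like that of part~1,
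so the saving comes from the choice of induction hypothesis and not from a new
inequality. Round $t$ of our argument involves one function and one iterate.
It does not refer to $x_{t+1}$ or to a minimizer of $S_t$, so it needs no
closedness assumption or existence argument. In the proof of
Theorem~\ref{thm:general}, $r_T$ never appears.

Several of the ingredients have precedents. Applying an induction hypothesis
at a chosen comparator is the idea of the Be-The-Leader lemma \citep{kalai05}.
There the comparator is the next iterate, which leaves a stability term to be
estimated. Maintaining a lower bound on an accumulated model is the idea of
estimate sequences \citep{nesterov04}. \citet{ito14} use such invariants to
analyze Dual Averaging and Mirror Descent without duality, for multiples of
one differentiable prox-function and a fixed norm. Shifting the index of the
non-proximal regularizers, so that both families can be treated together,
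appears in \citet{joulani17}. Finally, take linear losses,
$p_0 = \frac{1}{2\eta}\norm{\cdot}_2^2$, all other $p_t = 0$, and
$\norm{\cdot}_t = \norm{\cdot}_2/\sqrt{\eta}$. The FTRL iterates then give
$S_t(x) = \frac{1}{2\eta}\norm{x - x_{t+1}}_2^2$, so the slack generalizes the
potential of \citet{zinkevich03}.

\section{Composite Objectives}\label{sec:composite}

Let $\Psi \ge 0$ be convex with $\Psi(x_1) = 0$, and let
$\alpha_1 \ge \alpha_2 \ge \dots \ge 0$. We set $\alpha_0 = 0$ and read
$0\cdot\Psi$ as the zero function. Composite FTRL plays
\begin{equation}\label{eq:composite}
x_{t+1} \in \argmin_x\ g_{1:t}\cdot x + \alpha_{1:t}\Psi(x) + r_{0:t}(x),
\qquad t \ge 0,
\end{equation}
where the $r_t \ge 0$ are convex and each objective is finite somewhere. For
all $t \ge 1$,
\begin{equation}\label{eq:alpha}
\alpha_t\Psi(x_t) \le \alpha_{t-1}\Psi(x_t) < \infty .
\end{equation}
Indeed, both terms vanish when $t = 1$. For $t \ge 2$ the weights do not
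increase, and $x_t$ gives a finite value to an objective containing
$\alpha_{t-1}\Psi$.

\begin{theorem}\label{thm:composite}\emph{\textbf{Composite FTRL-Proximal Bound}}
For each $t \ge 1$, let $x_t$ minimize $r_t$ and let
$r_{0:t} + \alpha_{1:t-1}\Psi$ be 1-strongly convex w.r.t.\
$\norm{\cdot}_{(t)}$. Then for all $T \ge 1$ and $\xs$,
\begin{equation}\label{eq:compbound}
\sum_{t=1}^T \Big( g_t\cdot(x_t - \xs) + \alpha_t\Psi(x_t) \Big)
\le r_{0:T}(\xs) + \alpha_{1:T-1}\Psi(\xs)
  + \frac12\sum_{t=1}^T \norm{g_t}_{(t),\star}^2 .
\end{equation}
\end{theorem}

Both conclusions of \citet[Theorem~10]{mcmahan14} follow. Subtracting
$\alpha_{1:T}\Psi(\xs)$ bounds regret against the losses
$g_t\cdot x + \alpha_t\Psi(x)$ (if that quantity is infinite, this regret is
$-\infty$). Dropping $\Psi$ from the left side bounds regret against the
losses $g_t\cdot x$. Like \citet{orabona15} and \citet{joulani17}, we count
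$\Psi$ as part of the regularizer.

\begin{proof}
Apply Lemma~\ref{lem:slack} with $f_t(x) = g_t\cdot x$, $p_0 = r_0$, and
\[
p_t(x) = r_t(x) + \alpha_{t-1}\Psi(x) - \alpha_t\Psi(x_t).
\]
\eqr{alpha} gives $p_t(x_t) \ge 0$. The function $f_{1:t} + p_{0:t}$ is
$r_{0:t} + \alpha_{1:t-1}\Psi$ plus an affine term, so it is 1-strongly convex.
Up to a constant, $f_{1:t-1} + p_{0:t}$ is the sum of $r_t$ and the objective
that defines $x_t$. Hence $x_t$ minimizes it, and \eqr{add} supplies the
subgradient. The conclusion of the lemma is \eqr{compbound}.
\end{proof}

\section{Mirror Descent and FTRL-Proximal}\label{sec:md}

Now let the $r_t$ be differentiable, with each $r_{0:t}$ strongly convex. The
Bregman divergence of a differentiable $\phi$ is
$\B_\phi(x,y) \equiv \phi(x) - \phi(y) - \nabla\phi(y)\cdot(x-y)$. For a convex
$\Psi$ and weights $\alpha_t \ge 0$, Mirror Descent starts at
$\hat x_1 = \argmin_x r_0(x)$ and plays
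\begin{equation}\label{eq:md}
\hat x_{t+1} = \argmin_x\ g_t\cdot x + \alpha_t\Psi(x)
  + \B_{r_{0:t}}(x, \hat x_t).
\end{equation}
Extending \citet{mcmahan11}, \citet{mcmahan14} pairs this with an
FTRL-Proximal algorithm. Put $x_1 = \hat x_1$, $\rp_0 = r_0$, and
$\rp_t = \B_{r_t}(\cdot, x_t)$ for $t \ge 1$, and play
\begin{equation}\label{eq:ftrlmd}
x_{t+1} = \argmin_x\ \big(g_{1:t} + \gp_{1:t-1}\big)\cdot x
  + \alpha_t\Psi(x) + \rp_{0:t}(x).
\end{equation}
The vector $\gp_t$ is then determined by
\begin{equation}\label{eq:gp}
g_{1:t} + \gp_{1:t} + \nabla\rp_{0:t}(x_{t+1}) = 0,
\end{equation}
and it lies in $\partial(\alpha_t\Psi)(x_{t+1})$.\footnote{Write the objective
of \eqr{ftrlmd} as $D + \alpha_t\Psi$ and put $y = x_{t+1}$, so that
$\gp_t = -\nabla D(y)$. For any $x$ and $\theta \in (0,1)$, minimality of $y$
and convexity of $\Psi$ give
$0 \le D(y + \theta(x-y)) - D(y) + \theta(\alpha_t\Psi(x) - \alpha_t\Psi(y))$.
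Divide by $\theta$ and let $\theta \to 0$.}
\eqr{gp} also holds for $t = 0$, where it says $\nabla r_0(x_1) = 0$.

\subsection{The Two Objectives Differ by a Constant}

\begin{theorem}\label{thm:equiv}
The updates of \eqr{md} and \eqr{ftrlmd} satisfy $\hat x_t = x_t$ for all $t$.
\end{theorem}

The original proof extracts a second subgradient of $\Psi$ from the Mirror
Descent step, and transforms one optimality condition into the other. We
compare the objectives themselves, using the familiar fact that $\B_\phi$ does
not change when an affine function is added to $\phi$.

\begin{proof}
Let $L_t(x) \equiv (g_{1:t-1} + \gp_{1:t-1})\cdot x + \rp_{0:t}(x)$, which is
$r_{0:t}$ plus an affine function. \eqr{gp} for $t-1$ and
$\nabla\rp_t(x_t) = 0$ give $\nabla L_t(x_t) = 0$. Therefore
\[
L_t(x) - L_t(x_t) = \B_{L_t}(x, x_t) = \B_{r_{0:t}}(x, x_t).
\]
Add $g_t\cdot x + \alpha_t\Psi(x)$ to both ends. The left becomes the objective
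of \eqr{ftrlmd} minus a constant, and the right becomes the Mirror Descent
objective at $x_t$. So the two sequences obey the same recursion from the same
first point.
\end{proof}

\subsection{The Regret of Mirror Descent}

\begin{theorem}\label{thm:md}
Let $\Psi$ and $\alpha_t$ be as in Section~\ref{sec:composite}, let
$r_0 \ge 0$, and let $r_{0:t}$ be 1-strongly convex w.r.t.\
$\norm{\cdot}_{(t)}$. Then Mirror Descent satisfies \eqr{compbound} with
$\rp_{0:T}$ in place of $r_{0:T}$.
\end{theorem}

As before, this gives both conclusions of \citet[Theorem~12]{mcmahan14}.

\begin{proof}
By Theorem~\ref{thm:equiv} we may work with the points $x_t$. Set $\gp_0 = 0$,
and take $f_t(x) = g_t\cdot x$, $p_0 = r_0$, and
\[
p_t(x) = \rp_t(x) + \gp_{t-1}\cdot(x - x_t).
\]
Then $p_t(x_t) = 0$. Up to a constant $f_{1:t} + p_{0:t}$ equals $L_t + f_t$,
which is 1-strongly convex and has gradient $g_t$ at $x_t$. So
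Lemma~\ref{lem:slack} applies. \eqr{alpha} holds for the same reason as before,
and together with $\gp_{t-1} \in \partial(\alpha_{t-1}\Psi)(x_t)$ it gives
$p_t(\xs) \le \rp_t(\xs) + \alpha_{t-1}\Psi(\xs) - \alpha_t\Psi(x_t)$.
Substituting this into the lemma's bound finishes the proof.
\end{proof}

\section{Conclusions}

The general regret bounds for adaptive FTRL are strong enough to be proved by
induction as they stand, provided the hypothesis is used at the point just
played. General FTRL, FTRL-Proximal, its composite version, and Mirror Descent
then correspond to four choices of the increment $p_t$ in one three-line
argument.

\appendix

\section{A One-Dimensional Example for the Composite Bounds}\label{sec:example}

Theorem~10 of \citet{mcmahan14} assumes that the whole objective of
\eqr{composite}, including the newest term $\alpha_t\Psi$, is 1-strongly convex
w.r.t.\ $\norm{\cdot}_{(t)}$. Theorem~12 there refers to the same conditions.
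The proofs use more. The proof of Corollary~8 applies Lemma~7 to the objective
without $\alpha_t\Psi$, and the proof of Theorem~12 works with $r_{0:t}$ plus
an affine function. These are the functions that our
Theorems~\ref{thm:composite} and~\ref{thm:md} assume to be 1-strongly convex.

The distinction matters when $\Psi$ supplies curvature. Let $n = 1$, $T = 2$,
$r_0(x) = \Psi(x) = x^2/2$, $r_1 = r_2 = 0$, $\alpha_1 = \alpha_2 = 1$,
$g_1 = 1$ and $g_2 = -1$. Both \eqr{composite} and \eqr{md} play $x_1 = 0$ and
$x_2 = -1/2$. Regret against $\xs = 0$ is $1/2$ for the linear losses, and
$5/8$ when $\Psi$ is included. The printed hypothesis allows
$\norm{x}_{(t)} = \sqrt{t+1}\,|x|$, and would bound both quantities by
$\h(\frac12 + \frac13) = \frac{5}{12}$, which is too small.
Theorem~\ref{thm:composite} uses $\norm{x}_{(t)} = \sqrt{t}\,|x|$ and gives the
valid bound $3/4$. Theorems~1, 2 and~11 of \citet{mcmahan14} are unaffected.

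\end{document}
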